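\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\xg}{\mathcal{X}_g}
\newcommand{\ta}{\mathcal{T}_a}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\fam}[1]{[\![#1]\!]}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Efficient Inference on Heterogeneity Decompositions\\ with Degenerate Influence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group differences in treatment effects can reflect different returns or different assignment to treatment versions. Heiler and Knaus (2025) separate these channels and prove asymptotic normality of debiased machine learning estimators as the number of versions $J$ grows. Their theorem requires a nondegenerate influence function. This condition fails when versions are neither targeted nor different in their returns, and the coverage of their intervals can then tend to zero. We remove the condition for the group-level components, assuming instead that outcomes have residual variance. A leave-out estimator is asymptotically normal with variance $\sigma^2/n+\omega^2/n^2$, where $\sigma^2$ may be arbitrarily small and $\omega^2$ is of order $J$. It needs no faster learners, and its standard error needs no separate growth condition. We prove that this variance is the local asymptotic minimax bound, including the constant. For the individualized components we give intervals that stay valid under degeneracy and show that learning error prevents any valid interval from adapting in the same way.
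\end{abstract}

\section{Introduction}

Program evaluations often find that effects differ between groups. When a program bundles many versions, such a gap has two possible sources. The groups may respond differently to the same version, or they may be sent to different versions. Heiler and Knaus (2025), henceforth HK, decompose the gap into effect heterogeneity and several forms of targeting. Their main inferential result, Theorem 7.1, gives root-$n$ asymptotic normality for debiased machine learning estimators of the components while the number of versions $J$ grows. One of its conditions, Assumption A.2, bounds the smallest eigenvalue of the influence function covariance away from zero.

This condition excludes some of the hypotheses that the decomposition is meant to examine. A targeting component is an inner product between assignment differences and outcome differences. If both are zero, so is the influence function. If both are small, a second-order term with variance of order $J/n^2$ competes with the usual first-order term. A researcher who tests for targeting does not know in advance which case applies. We show that the HK test can reject a true null with probability tending to one when A.2 is the only assumption that fails.

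This paper gives an inference theorem that does not need the eigenvalue condition. We delete own-observation terms from the estimator and subtract a double-counted term from its variance estimate. The resulting $t$-statistic is asymptotically standard normal for the baseline, effect heterogeneity and both group targeting components, however small the first-order variance is. It suffices that $J\to\infty$, that outcomes have residual variance, and that the remaining HK conditions hold. The rate moves between $n^{-1/2}$ and $\sqrt J/n$ without pretesting or tuning. Although the standard error can be far below $n^{-1/2}$, the learners need not be more accurate than before, because their bias is multiplied by a factor that vanishes with the influence function. We also drop the growth condition that HK impose for variance estimation, which is at best $J=o(n^{1/3})$.

Two lower bounds complete the analysis. The first is an efficiency bound that remains informative when the semiparametric bound is zero. It shows that our variance is locally minimax, with its exact constant, throughout the transition between the regular and the degenerate case. The second concerns components that measure targeting within groups. For these, no valid interval can be shorter than a product of learning errors, even where the influence function vanishes.

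Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:ex} shows the problem in an example. Section~\ref{sec:frame} sets up the targets. Section~\ref{sec:est} presents the estimator and the main theorem. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Literature}\label{sec:lit}

The closest results are Theorem 7.1 of HK and its precursor in Heiler and Knaus (2021). They extend debiased machine learning (Chernozhukov et al., 2018) to a growing number of treatments. The decomposition and its first-order scores are due to HK. Kramer, Kennedy and Opper (2026) derive minimax rates for the whole vector of treatment means under sparsity. Zeng et al.\ (2024) study average effects with many covariate categories and find risk bounds with a similar second-order term in special cases. Those two papers concern rates, whereas we study limit distributions and exact constants.

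Degenerate influence functions arise in other problems too. Chen and Fang (2019) and Luedtke, Carone and van der Laan (2019) derive non-normal limits at degenerate points. S\'anchez-Becerra (2023) builds intervals for the variance of conditional effects in experiments with known propensities. Williamson et al.\ (2023) and Verdinelli and Wasserman (2024) restore validity by splitting the sample or widening the interval, which keeps its length at order $n^{-1/2}$. Corollary~\ref{cor:main}(iii) uses the widening device, at a much smaller scale for group-level targets.

The form of our estimator is familiar. Normal limits with both a linear and a quadratic variance term appear in Robins et al.\ (2008), Cattaneo, Crump and Jansson (2014), and Kline, Saggio and S{\o}lvsten (2020). Cattaneo, Crump and Jansson show that the usual variance estimator counts the quadratic term twice, and they correct it. Chernozhukov and Shi (2026) note the same issue in higher-order debiased learning. Le Minh (2026) studies uniform Gaussian inference for possibly degenerate $U$-statistics of exchangeable arrays. Cross-fitting over pairs follows Escanciano and Terschuur (2022). Our addition is to show that black-box learning errors are negligible relative to a standard error of unknown and possibly much smaller order, under the ordinary product rate.

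The efficiency bound uses random-sign priors in the manner of Ingster and Suslina (2003). Identifying a likelihood ratio through its second moment is an idea from small subgraph conditioning (Janson, 1995). The bound for individualized components adapts constructions of Robins et al.\ (2009), Balakrishnan, Kennedy and Wasserman (2023), and Jin and Syrgkanis (2024).

\section{Motivating Example}\label{sec:ex}

Let $X=(G,\tilde X)$, where the group indicator $G$ is Bernoulli$(1/2)$ and $\tilde X$ is uniform on $[0,1]$. Let $P(T=0)=1/2$ and $P(T=t)=1/(2J)$ for $t=1,\dots,J$. Let $Y=\pm1$ with equal probability. All four variables are independent. Consider group targeting of average outcomes,
\[
d_2=\sum_{t=1}^J\big[P(T=t\mid T>0,G=1)-P(T=t\mid T>0)\big]E[Y(t)]=0 .
\]
Suppose the propensity learner is exact and the outcome learner is $\hat\mu_t(X)=r(2G-1)$ with $r=r_n\to0$. All HK assumptions other than A.2 hold. Write $\check d_2$ and $\check s$ for their estimator and standard error.

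\begin{prop}\label{prop:ex}
If $J\to\infty$ and $J=o(n^{1/3})$, there are $N_n\dto\mathcal N(0,1)$ such that
\[
\check d_2/\check s=(1+o_p(1))\,(N_n-r\sqrt J)/\sqrt2 .
\]
\end{prop}

\subsection{Losing Power with Exact Learners}
If $r=0$, the limit is $\mathcal N(0,1/2)$. A nominal 5\% test has asymptotic size of about 0.6\%, and intervals are too long by the factor $\sqrt2$.

\subsection{Detecting Targeting under Random Assignment}
If $r=J^{-1/4}$, the statistic diverges and coverage tends to zero. The cause is that each observation enters both the estimated share and the estimated mean of its own treatment. The statistic proposed below is asymptotically standard normal in both cases.

\section{Framework and Decomposition}\label{sec:frame}

\subsection{Aggregates, Groups and Components}
We observe $n$ independent copies of $W=(Y,T,X)$ from a law $P=P_n$ and write $Z=(T,X)$. There is a fixed number of disjoint treatment aggregates $\ta$. They contain $J_a$ treatments each and $J$ in total, and $t$ ranges over these treatments. Any other treatments are pooled under one extra label, and their outcomes are not used. The covariate space is partitioned into a fixed number of cells $\mathcal X_h$. A group $\xg$ is a union of cells. Put $A_a=\1(T\in\ta)$, $G_g=\1(X\in\xg)$ and $\1_t=\1(T=t)$. For $t\in\ta$ define
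\begin{gather*}
\mu_t(x)=E[Y\mid T=t,X=x],\qquad e_t(x)=P(T=t\mid X=x),\qquad e_t=P(T=t),\\
\pi_a(x)=\sum_{t\in\ta}e_t(x),\qquad e_{ta}(x)=\frac{e_t(x)}{\pi_a(x)},\qquad \bar\mu_a(x)=\sum_{t\in\ta}e_{ta}(x)\mu_t(x).
\end{gather*}
Under unconfoundedness $\mu_t(x)$ is a conditional potential outcome mean. Let $\mu_t(\xg)=E[\mu_t(X)\mid X\in\xg]$ and $e_{ta}(\xg)=P(T=t\mid T\in\ta,X\in\xg)$. Write $\mu_t$ and $e_{ta}$ when $\xg$ is the whole space $\mathcal X$. With sums over $t\in\ta$, the HK components are
\begin{align*}
d_0&=\textstyle\sum_t e_{ta}\mu_t, &
d_1&=\textstyle\sum_t e_{ta}[\mu_t(\xg)-\mu_t],\\
d_2&=\textstyle\sum_t [e_{ta}(\xg)-e_{ta}]\mu_t, &
d_3&=\textstyle\sum_t [e_{ta}(\xg)-e_{ta}][\mu_t(\xg)-\mu_t],
\end{align*}
together with
\begin{align*}
d_4&=\textstyle\sum_t\Cov(e_t(X),\mu_t(X)\mid X\in\xg)/P(T\in\ta\mid X\in\xg),\\
d_{4'}&=\textstyle\sum_t\Cov(e_{ta}(X),\mu_t(X)\mid X\in\xg),\\
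d_5&=\textstyle\sum_t\big(E[e_{ta}(X)\mid X\in\xg]-e_{ta}(\xg)\big)\mu_t(\xg).
\end{align*}
Differencing $d_j$ between two aggregates gives $\delta_j$. Differencing $\delta_j$ between two disjoint groups gives $\Delta_j$.

\subsection{Three Classes of Targets}
Let $q$ collect $p_h=E[G_h]$ and $q_{ah}=E[A_aG_h]$. Let $\beta$ and $\gamma$ collect
\begin{gather*}
\beta_{ahk}=\sum_{t\in\ta}E[\1_tG_h]\,E[G_k\mu_t(X)],\qquad \gamma_{1,ag}=E[A_aG_gY],\\
\gamma_{2,ag}=E[G_g\bar\mu_a(X)],\qquad \gamma_{3,ag}=\sum_{t\in\ta}E[G_ge_{ta}(X)]\,E[G_g\mu_t(X)].
\end{gather*}
A group subscript on $p$, $q$ or $\beta$ means summation over its cells. With $\vartheta=(q,\beta,\gamma)$, our targets are
\begin{equation}\label{eq:target}
\theta=F(\vartheta)=\ell(q)'\beta+\tilde\ell(q)'\gamma .
\end{equation}
The known functions $\ell$ and $\tilde\ell$ may depend on $n$. They and their first two derivatives are uniformly bounded on a ball of fixed radius around the true $q$. Blocks of $\gamma$ that do not enter are dropped from $\vartheta$.

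We call $\theta$ \emph{group-level} if no block of $\gamma$ enters, \emph{individualized} if only $\gamma_1$ enters, and \emph{adjusted} if $\gamma_2$ or $\gamma_3$ enters. Since $\sum_te_{ta}(\xg)\mu_t(\mathcal X_{g'})=\beta_{agg'}/(q_{ag}p_{g'})$, the components $d_0,\dots,d_3$ and all their contrasts are group-level. The others are
\[
d_4=\frac{\gamma_{1,ag}}{q_{ag}}-\frac{\beta_{agg}}{q_{ag}p_g},\qquad
d_{4'}=\frac{\gamma_{2,ag}}{p_g}-\frac{\gamma_{3,ag}}{p_g^2},\qquad
d_5=\frac{\gamma_{3,ag}}{p_g^2}-\frac{\beta_{agg}}{q_{ag}p_g}.
\]
Every bounded linear combination of the eight primitives in HK's theorem has the form \eqref{eq:target}.

\paragraph{Remark 1.} Suppose assignment is stratified, so that the unknown $e_t(x)$ is constant on each cell. Summing over cells in $\xg$ then gives $\gamma_{1,ag}=\sum_h\beta_{ahh}/p_h$, $\gamma_{2,ag}=\sum_h\beta_{ahh}/q_{ah}$ and $\gamma_{3,ag}=\sum_{h,k}p_h\beta_{ahk}/q_{ah}$. In such designs every component can be estimated as a group-level target. \hfill$\square$

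\section{Estimation and Inference}\label{sec:est}

\subsection{Pairwise Moments and Estimators}
For $t\in\ta$ define the doubly robust scores
\[
\psi_t(W)=\frac{\1_t(Y-\mu_t(X))}{e_t(X)}+\mu_t(X),\qquad
\chi_t(Z)=\frac{A_a(\1_t-e_{ta}(X))}{\pi_a(X)}+e_{ta}(X).
\]
Table~\ref{tab:k} lists a kernel $\Psi$ with $E[\Psi(W_1,W_2)]=\vartheta$.

\begin{table}[ht]\centering
\caption{Kernels for the building blocks}\label{tab:k}
\begin{tabular}{ll}\toprule
Parameter & Coordinate of $\Psi(W_1,W_2)$\\\midrule
$p_h$, $q_{ah}$ & $G_{h1}$, \ $A_{a1}G_{h1}$\\
$\beta_{ahk}$ & $G_{h1}G_{k2}\sum_{t\in\ta}\1(T_1=t)\psi_t(W_2)$\\
$\gamma_{1,ag}$ & $A_{a2}G_{g2}Y_2$\\
$\gamma_{2,ag}$ & $G_{g2}\{A_{a2}(Y_2-\bar\mu_a(X_2))/\pi_a(X_2)+\bar\mu_a(X_2)\}$\\
$\gamma_{3,ag}$ & $G_{g1}G_{g2}\sum_{t\in\ta}\chi_t(Z_1)\psi_t(W_2)$\\\bottomrule
\end{tabular}
\end{table}

Split the sample into a fixed number of folds, at least three. For $i\ne j$, let $\hat\Psi_{ij}$ be $\Psi(W_i,W_j)$ evaluated with learners $\hat\mu_t(\cdot)$ and $\hat e_t(\cdot)$ trained outside the folds of $i$ and $j$. Learners of $\pi_a$, $e_{ta}(\cdot)$ and $\bar\mu_a$ are obtained by substitution. For any array $x=(x_{ij})_{i\ne j}$, put $\bar x_{ij}=(x_{ij}+x_{ji})/(n-1)$ and
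\[
U(x)=\frac1n\sum_{i<j}\bar x_{ij},\qquad
V_1(x)=\sum_i\Big(\sum_{j\ne i}\bar x_{ij}-2U(x)\Big)^2,\qquad
V_2(x)=\sum_{i<j}\bar x_{ij}^2 .
\]
Let $\hat\vartheta=U(\hat\Psi)$ and $\hat f_{ij}=\nabla F(\hat\vartheta)'\hat\Psi_{ij}$. The estimator and its squared standard error are
\begin{equation}\label{eq:est}
\hat\theta=F(\hat\vartheta),\qquad \hat s^2=n^{-2}\max\{V_1(\hat f)-V_2(\hat f),0\}.
\end{equation}
Here $V_1$ is a sum of squared estimated influence values. It counts the variance due to pairs twice, and $V_2$ removes one copy.

\subsection{Large Sample Properties}
Let $\varepsilon=Y-\mu_T(X)$, set to zero outside the aggregates. The population kernel $f=\nabla F(\vartheta)'\Psi$ can be written as
\[
f(W_1,W_2)=K(Z_1,Z_2)\varepsilon_2+L(Z_1,Z_2).
\]
The efficient influence function of $\theta$ is $\phi(w)=Ef(w,W)+Ef(W,w)-2Ef$. Define
\begin{equation}\label{eq:var}
\sigma^2=E\phi^2,\qquad \omega^2=E[K(Z_1,Z_2)^2\varepsilon_2^2],\qquad s_n^2=\frac{\sigma^2}{n}+\frac{\omega^2}{n^2}.
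\end{equation}
For a linear combination of the HK primitives, $\sigma^2$ is their $c_n'\Sigma c_n$. We write $\|\cdot\|$ for the $L_2(P)$ norm. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n$, $t$ or $x$.

\medskip\noindent\textbf{Assumption B (Moments, Overlap and Learners)}
{\itshape
\begin{enumerate}
\item[B.1)] (Moments) $E[|Y|^{2+m}\mid T=t,X=x]\lesssim1$ for some $m>0$.
\item[B.2)] (Variation) Either $\Var(Y\mid T=t,X=x)\gtrsim1$ for all $t$ and $x$, or $\sigma\gtrsim1$.
\item[B.3)] (Aggregate Shares) $P(T\in\ta)\gtrsim1$ and $p_h\gtrsim1$.
\item[B.4)] (Treatment Shares) $e_t(x)\asymp e_t$ and $ne_t\gtrsim1$.
\item[B.5)] (Consistent Learners) With probability tending to one, all learners satisfy
\[
\max_t\|\hat\mu_t(X)-\mu_t(X)\|\le r_\mu,\qquad \max_t\|\hat e_t(X)-e_t(X)\|/e_t\le r_e,
\]
for nonrandom sequences with $r=r_\mu+r_e\to0$.
\item[B.6)] (Fitted Propensities) On the same event $\hat e_t(x)\gtrsim e_t$. For adjusted targets, also $\hat e_t(x)\lesssim e_t$.
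\end{enumerate}}

The substantive change is B.2. HK's eigenvalue condition implies its second alternative for unit coefficient vectors. The first alternative places no restriction on $\sigma$. The other conditions parallel HK's A.1 and A.3--A.6, with the upper bound in B.6 added for adjusted targets. We read their A.4 as their discussion and proof use it, namely $e_t\gtrsim1/J$ and $e_t(x)\asymp e_t$. B.4 allows arbitrarily unequal shares and $J$ of order $n$. On this reading their A.5 implies B.5 and the product rate
\begin{equation}\label{eq:prod}
\sqrt n\,r_\mu r_e\to0 .
\end{equation}

The theorem measures the remainder by
\[
R_n=\frac1n+\Big(\sigma+\frac1{\sqrt n}\Big)r_\mu r_e+\rho_n,\qquad
\rho_n=\begin{cases}0&\text{if $\theta$ is group-level},\\
r_\mu r_e+r/\sqrt n&\text{if $\theta$ is individualized},\\
r\,r_e+r/\sqrt n&\text{if $\theta$ is adjusted}.\end{cases}
\]

\begin{thm}[Inference without an Eigenvalue Condition]\label{thm:main}
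Under Assumption B, both $\hat\theta-\theta$ and $\hat s$ are $O_p(s_n+R_n)$. If $R_n=o(s_n)$, then
\begin{equation}\label{eq:clt}
\frac{\hat\theta-\theta}{s_n}\dto\mathcal N(0,1)\qquad\text{and}\qquad\frac{\hat s}{s_n}\pto1 .
\end{equation}
\end{thm}

The important feature of $R_n$ is the factor $\sigma$ in front of $r_\mu r_e$. It makes the product rate sufficient at every degree of degeneracy.

\begin{corr}\label{cor:main}
Suppose Assumption B and \eqref{eq:prod} hold.
\begin{enumerate}
\item[(i)] For group-level targets, \eqref{eq:clt} holds whenever $ns_n\to\infty$. In particular, let $\xg\ne\mathcal X$ and let $J$ count the treatments in the aggregates involved. Under the first alternative of B.2, $\omega^2\asymp J$ for every unit-norm linear combination of $(d_0,\dots,d_3)$, of $(\delta_0,\dots,\delta_3)$, or of $(\Delta_1,\Delta_2)$. For these targets $J\to\infty$ suffices, whatever the value of $\sigma$.
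\item[(ii)] For any target with $\sigma\gtrsim1$, \eqref{eq:clt} holds, provided $\sqrt n\,r_e^2\to0$ if the target is adjusted. If also $J=o(n)$, then $ns_n^2/\sigma^2\to1$.
\item[(iii)] For any target, and for fixed or growing $J$, let $\underline s_n$ be nonrandom with $\underline s_n/(n^{-1}+\rho_n)\to\infty$. The interval $\hat\theta\pm z_{1-\alpha/2}\max\{\hat s,\underline s_n\}$ has asymptotic coverage at least $1-\alpha$ and length $O_p(s_n+\underline s_n)$.
\end{enumerate}
\end{corr}

The results hold along arbitrary sequences of laws, so they are uniform over classes with common constants and rates. Part (i) weakens HK's requirement $s_n\gtrsim n^{-1/2}$ to $ns_n\to\infty$. This remaining condition cannot be dropped: for $J=2$ in Section~\ref{sec:ex}, the limit is a product of two normal variables (Appendix~\ref{app:ex}). Part (iii) covers that case with a floor such as $\underline s_n=(\log\log n)/n$.

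The component $\Delta_3$ can be added to $(\Delta_1,\Delta_2)$ in part (i), with one qualification. For two complementary groups, the contribution of aggregate $a$ to $\Delta_3$ is proportional to $1-p_g-P(X\in\xg\mid T\in\ta)$. We then need this factor to be bounded away from zero for the larger aggregate. Otherwise part (iii) still applies.

Part (ii) recovers the HK limit, with a feasible standard error and without their condition $J(J/n)^{1/2\wedge m/(2+m)}\to0$. The requirement $\sqrt n\,r_e^2\to0$ for adjusted targets does not appear in their A.5. It comes from the bias of $\chi_t$, which does not involve the outcome learner. Theorem~\ref{thm:ind} shows that no estimator avoids this term in general.

Near degeneracy the learners may be slower than \eqref{eq:prod} requires. For a group-level target with $\sigma\lesssim n^{-1/2}$ and $\omega^2\asymp J\to\infty$, Theorem~\ref{thm:main} needs only $r_\mu r_e=o(\sqrt{J/n})$. Learners with $r_\mu,r_e\asymp\sqrt{J/n}$ then allow any $J=o(n)$, whereas \eqref{eq:prod} would force $J=o(\sqrt n)$.

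\section{Efficiency and Limits to Adaptation}\label{sec:lower}

\subsection{Group-Level Components}
The semiparametric bound is $\sigma^2/n$, so one might hope to remove the second term of $s_n^2$. We show that this is impossible, even for an estimator that knows the center $P_n$ of a small neighborhood. Put $v=ns_n$ and $\underline e=\min_te_t$. Let $\mathcal Q_n(M)$ contain the probability laws $dQ=(1+u)\,dP_n$ with
\[
\|u\|_\infty^2\le M/v,\qquad n\|u\|^2\le Mv,\qquad \max_t\,nE[\1_tu^2]\le M,
\]
where the maximum includes the pooled label. The last restriction lets the law within each treatment move only by the order of its sampling error.

\begin{thm}[Second-Order Efficiency Bound]\label{thm:eff}
Let $\theta$ be group-level. Suppose $|Y|\lesssim1$ and that B.3, B.4 and the first alternative of B.2 hold. Suppose also that $n\underline e\to\infty$, $v\to\infty$ and $v^2\gtrsim J$. Then for every $x>0$,
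\begin{equation}\label{eq:lam}
\lim_{M\to\infty}\limsup_{n\to\infty}\,\sup_{\tilde\theta}\inf_{Q\in\mathcal Q_n(M)}
Q^n\big(|\tilde\theta-\theta(Q)|\le xs_n\big)\le2\Phi(x)-1,
\end{equation}
where the supremum is over all estimators. Moreover, $s_n(Q)/s_n\to1$ uniformly on $\mathcal Q_n(M)$. Hence $\hat\theta$ attains the probability $2\Phi(x)-1$ along every sequence $Q_n\in\mathcal Q_n(M)$ on which its learners satisfy B.5, B.6 and \eqref{eq:prod}.
\end{thm}

The conditions on $v$ hold for the linear combinations in Corollary~\ref{cor:main}(i) when $J\to\infty$. No relation between $n\sigma^2$ and $\omega^2$ is assumed. If $\sqrt n\,\underline e\to\infty$, the nuisance functions of $P_n$ themselves satisfy the learner conditions throughout $\mathcal Q_n(M)$, so \eqref{eq:lam} holds with equality. For comparable shares this covers the whole range $J=o(\sqrt n)$ considered by HK.

\subsection{Individualized and Adjusted Components}
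For $d_4$, $d_{4'}$ and $d_5$, the term $\rho_n$ does not shrink with $\sigma$. This reflects the problem and not our estimator. Let $P_0$ be the design of Section~\ref{sec:ex} with $J$ even, except that $Y=\pm1$ has conditional mean $(-1)^t/4$ under treatment $t\ge1$. Use the nuisance functions of $P_0$ as learners and fix $r_\mu,r_e\le1/4$. Let $\mathcal P$ contain the laws with density in $[1/2,3/2]$ relative to $P_0$ under which these learners satisfy the error bounds in B.5.

\begin{thm}[Limits to Adaptation]\label{thm:ind}
Let $\theta\in\{d_4,d_{4'},d_5\}$. At $P_0$ we have $\sigma=0$ and $s_n\lesssim\sqrt J/n$. Let $C_n$ be any interval with $Q^n(\theta(Q)\in C_n)\ge1-\alpha$ for all $Q\in\mathcal P$. With $P_0^n$-probability at least $1-2\alpha$, its length is at least $r_\mu r_e/3$ for $d_4$ and $d_{4'}$, and at least $r_e^2/16$ for $d_5$. The last bound also holds for the primitive $\gamma_{3,ag}/p_g^2$.
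\end{thm}

Condition \eqref{eq:prod} lets $\sqrt n\,r_\mu r_e$ tend to zero arbitrarily slowly. It therefore guarantees no particular rate faster than $n^{-1/2}$ for these components, in contrast to the group-level ones. If $r_\mu\asymp r_e\gtrsim\sqrt{J/n}$ are known, the interval in Corollary~\ref{cor:main}(iii) matches these lower bounds up to an arbitrarily slowly growing factor.

\section{Concluding Remarks}\label{sec:conc}
With many treatments, inference on effect heterogeneity and group targeting does not require a nondegenerate influence function. Two changes to the estimator and its standard error give normal inference and local efficiency whether or not the first-order term dominates. With few treatments, a small variance floor preserves coverage, although the interval can be conservative.

For targeting within groups, error bounds on the learners are not enough to obtain the same adaptation. Stratified assignment is one structure that restores it. We have not studied how far smoothness of the nuisance functions could play the same role.

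\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Balakrishnan, S., Kennedy, E.~H., \& Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Boucheron, S., Lugosi, G., \& Massart, P. (2013). \emph{Concentration inequalities}. Oxford University Press.

Cattaneo, M.~D., Crump, R.~K., \& Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory}, 30, 176--200.

Chen, Q., \& Fang, Z. (2019). Inference on functionals under first order degeneracy. \emph{Journal of Econometrics}, 210, 459--481.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., \& Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.

Chernozhukov, V., \& Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

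Escanciano, J.~C., \& Terschuur, J.~R. (2022). Debiased semiparametric U-statistics: Machine learning inference on inequality of opportunity. arXiv:2206.05235.

Heiler, P., \& Knaus, M.~C. (2021). Effect or treatment heterogeneity? Policy evaluation with aggregated and disaggregated treatments. arXiv:2110.01427.

Heiler, P., \& Knaus, M.~C. (2025). Heterogeneity analysis with heterogeneous treatments. arXiv:2507.01517.

Ingster, Y.~I., \& Suslina, I.~A. (2003). \emph{Nonparametric goodness-of-fit testing under Gaussian models}. Springer.

Janson, S. (1995). Random regular graphs: Asymptotic distributions and contiguity. \emph{Combinatorics, Probability and Computing}, 4, 369--405.

Jin, J., \& Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kline, P., Saggio, R., \& S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica}, 88, 1859--1898.

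Kramer, P., Kennedy, E.~H., \& Opper, I.~M. (2026). Causal inference with high-dimensional treatments. arXiv:2602.21423.

Le Minh, T. (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Luedtke, A., Carone, M., \& van der Laan, M.~J. (2019). An omnibus non-parametric test of equality in distribution for unknown functions. \emph{Journal of the Royal Statistical Society B}, 81, 75--99.

McLeish, D.~L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability}, 2, 620--628.

Robins, J., Li, L., Tchetgen, E., \& van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L., \& van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.

S\'anchez-Becerra, A. (2023). Robust inference for the treatment effect variance in experiments using machine learning. arXiv:2306.03363.

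Verdinelli, I., \& Wasserman, L. (2024). Decorrelated variable importance. \emph{Journal of Machine Learning Research}, 25.

Williamson, B.~D., Gilbert, P.~B., Simon, N.~R., \& Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. \emph{Journal of the American Statistical Association}, 118, 1645--1658.

Zeng, Z., Balakrishnan, S., Han, Y., \& Kennedy, E.~H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\par}

\newpage
\appendix
\noindent{\Large\bfseries Appendix}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Preliminaries and Definitions}
Throughout, $v^2=n^2s_n^2=n\sigma^2+\omega^2$. B.3 and B.4 give $\pi_a(x)\gtrsim1$, $e_{ta}(x)\lesssim e_t$, $\sum_t|\chi_t|\lesssim1$ and $E|\chi_t|\lesssim e_t$. In the kernels for $\beta$ and $\gamma_3$, the coefficient of $\varepsilon_2$ is, up to indicators, $x_{T_2}(Z_1)/e_{T_2}(X_2)$ with $x_t=\1_t$ or $x_t=\chi_t$. In the other kernels it is bounded. Hence
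\begin{equation}\label{eq:K}
|L|\lesssim1,\quad |K|\lesssim n,\quad \sup_z\big(E|K(z,Z)|+E|K(Z,z)|\big)\lesssim1,\quad EK^2\lesssim J\lesssim n,
\end{equation}
and the same holds for every coordinate of $\Psi$. Put $\bar K(z)=EK(Z,z)$. Then $\phi$ equals $\bar K\varepsilon$ plus a bounded function of $Z$, so $E[\bar K^2\varepsilon^2]\le\sigma^2\lesssim1$. Either alternative of B.2 now gives
\begin{equation}\label{eq:key}
E\bar K^2\lesssim\sigma^2,\qquad EK^2\lesssim v^2 .
\end{equation}

For a group-level target and $t\in\ta$, define
\[
b_{tk}(Z)=\1_t\sum_h\ell_{ahk}(q)G_h,\qquad w_{tk}=Eb_{tk},\qquad y_{tk}(W)=\1_tG_k\varepsilon/e_t(X).
\]
Then $K\varepsilon_2=\sum_{t,k}b_{tk}(Z_1)y_{tk}(W_2)$, and the $y_{tk}$ have disjoint supports. Therefore
\begin{equation}\label{eq:w}
\sum_{t,k}\frac{w_{tk}^2}{e_t}\asymp E\bar K^2\lesssim\sigma^2,\qquad
\sum_aJ_a\sum_{h,k}\ell_{ahk}^2\asymp\sum_{t,k}\frac{Eb_{tk}^2}{e_t}\asymp EK^2\lesssim v^2 .
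\end{equation}
Also $|w_{tk}|\lesssim e_t$, and Cauchy--Schwarz gives $\sum_{t,k}|w_{tk}|\lesssim\sigma$.

For a kernel $D(W_1,W_2)$ define
\[
\|D\|_n^2=n\|E[D\mid W_1]\|^2+n\|E[D\mid W_2]\|^2+ED^2 .
\]
Each coordinate of $\Psi$ has norm $\lesssim\sqrt n$. Note that $\sqrt{V_1}$ and $\sqrt{V_2}$ are seminorms on arrays.

\begin{lem}\label{lem:pert}
Let $I,I'$ be nonrandom index sets and $x_{ij}=D(W_i,W_j)\1(i\in I,j\in I')$. Then $\Var(nU(x))+EV_1(x)+EV_2(x)\lesssim\|D\|_n^2$ and $|EU(x)|\le|ED|$.
\end{lem}
\begin{proof}
In $\sum_{i\ne j}x_{ij}$, the $O(n^3)$ pairs of terms that share one index have covariance $O(\|D\|_n^2/n)$. The $O(n^2)$ pairs that share two have covariance at most $ED^2$. This bounds the variance. Given $W_i$, the row sum $\sum_j\bar x_{ij}$ has independent terms. Its conditional mean has second moment $O(\|D\|_n^2/n)$, and its conditional variance has mean $O(ED^2/n)$. Centering only lowers the sum of squared row sums, which bounds $EV_1$. The other two claims are immediate.
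\end{proof}

\begin{lem}\label{lem:clt}
Let $E\xi(W)=0$, and let $\kappa$ be symmetric with $E\kappa(w,W)=0$ for all $w$. Suppose that $|\xi|$, $|\kappa|$ and $n\sup_wE|\kappa(w,W)|$ are at most $\epsilon_n\to0$, and that $nE\xi^2+n^2E\kappa^2\lesssim1$. Write $\kappa_{ij}=\kappa(W_i,W_j)$.
\begin{enumerate}
\item[(a)] For nonrandom sets $I_j\subset\{1,\dots,n\}\setminus\{j\}$ and $H_j=\xi(W_j)+\sum_{i\in I_j}\kappa_{ij}$, we have $\sum_jEH_j^4+\Var(\sum_jH_j^2)\to0$.
\item[(b)] If the variance of $S=\sum_i\xi(W_i)+\sum_{i<j}\kappa_{ij}$ converges, then $S$ is asymptotically centered normal with the limiting variance.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We bound the expression by a constant times $\epsilon_n^2(nE\xi^2+n^2E\kappa^2)$. By homogeneity we may take $\epsilon_n=1$. Put $\nu(w)=\xi(w)^2+nE\kappa(w,W)^2\le2$. Given $W_j$, the terms $\kappa_{ij}$ are independent, centered and bounded by one. Hence $E[H_j^4\mid W_j]\lesssim\nu(W_j)$.

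The Efron--Stein inequality states that $\Var(\Gamma)\le\sum_lE(\Gamma-\Gamma_l)^2$ whenever $\Gamma_l$ does not depend on $W_l$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Take $\Gamma=\sum_jH_j^2$ and $\Gamma_l=\sum_{j\ne l}(H_j^{-l})^2$, where a superscript lists omitted indices. With $C_l=\sum_{j\ne l}|\kappa_{lj}|$, Cauchy--Schwarz gives
\[
(\Gamma-\Gamma_l)^2\lesssim H_l^4+C_l\sum_{j\ne l}|\kappa_{lj}|\big\{(H_j^{-l})^2+\kappa_{lj}^2\big\}.
\]
Condition on $(W_l,W_j)$. Then $C_l$ has mean at most 2. For $i\ne l,j$ we have $(H_j^{-l})^2\le2(H_j^{-l,-i})^2+2\kappa_{ij}^2$, and $H_j^{-l,-i}$ is independent of $W_i$. So $|\kappa_{li}|(H_j^{-l})^2$ has conditional mean at most $4\nu(W_j)/n$, and $C_l(H_j^{-l})^2$ has conditional mean at most $5\nu(W_j)$. Since $E[|\kappa_{lj}|\mid W_j]\le1/n$, we obtain $E(\Gamma-\Gamma_l)^2\lesssim E\nu$. Summing over $l$ proves the bound.

(b) With $I_j=\{1,\dots,j-1\}$, the $H_j$ are martingale differences with sum $S$. By (a), $\max_j|H_j|\to0$ in $L_2$ and $\sum_jH_j^2-\Var(S)\pto0$. A martingale array whose largest increment vanishes in $L_2$ and whose sum of squared increments tends to one in probability is asymptotically standard normal (McLeish, 1974, Theorem 2.3). Rescale to apply this. The case of zero limiting variance is trivial.
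\end{proof}

\subsection{Bounding the Machine Learning Bias}
In this subsection and the next, fix learners that satisfy B.5 and B.6. Direct calculation gives
\begin{align}
E[\hat\psi_t-\psi_t\mid X]&=\big(1-e_t(X)/\hat e_t(X)\big)\big(\hat\mu_t(X)-\mu_t(X)\big),\label{eq:dr}\\
E[\hat\chi_t-\chi_t\mid X]&=\big(1-\pi_a(X)/\hat\pi_a(X)\big)\big(\hat e_{ta}(X)-e_{ta}(X)\big).\notag
\end{align}
The first expression has $L_1$ norm $O(r_\mu r_e)$. For adjusted targets, $\hat\pi_a\asymp1$ and $\hat e_{ta}(x)\lesssim e_t$. The triangle inequality then yields
\[
\|\hat\pi_a-\pi_a\|\lesssim r_e,\qquad\|\hat e_{ta}(X)-e_{ta}(X)\|\lesssim e_tr_e,\qquad\|\hat{\bar\mu}_a-\bar\mu_a\|\lesssim r .
\]
So the second expression has $L_1$ norm $O(e_tr_e^2)$. The kernel for $\gamma_2$ has bias $E[G_g(1-\pi_a/\hat\pi_a)(\hat{\bar\mu}_a-\bar\mu_a)]$. Thus $E[\hat\Psi-\Psi]$ is zero for $q$ and $\gamma_1$, is $O(r_\mu r_e)$ for $\beta$, and is $O(rr_e)$ for $\gamma_2$ and $\gamma_3$.

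Let $D=\nabla F(\vartheta)'(\hat\Psi-\Psi)$. For a group-level target,
\begin{equation}\label{eq:D}
D=\sum_{t,k}b_{tk}(Z_1)G_{k2}(\hat\psi_t-\psi_t)(W_2),
\end{equation}
and we have the sharper bound $|ED|\lesssim r_\mu r_e\sum_{t,k}|w_{tk}|\lesssim\sigma r_\mu r_e$.

\subsection{Bounding the Empirical Process}
For a family of functions $(x_t)$, put $\fam{x_t}=\sup_{|c|=1}\|\sum_tc_tx_t\|$. If $x_t=\1_tx_t'+x_t''$, then
\[
\fam{x_t}\le\max_t\|\1_tx_t'\|+\Big(\sum_t\|x_t''\|^2\Big)^{1/2}.
\]
We apply this to $\psi_t$, to $\chi_t=\1_t/\pi_a+(1-A_a/\pi_a)e_{ta}(X)$, to $\hat\chi_t-\chi_t$, and to
\[
\hat\psi_t-\psi_t=\1_t\Big\{\Big(\frac1{\hat e_t(X)}-\frac1{e_t(X)}\Big)\varepsilon-\frac{\hat\mu_t(X)-\mu_t(X)}{\hat e_t(X)}\Big\}+\hat\mu_t(X)-\mu_t(X).
\]
The result is
\begin{equation}\label{eq:fam}
\begin{gathered}
\fam{\sqrt{e_t}\psi_t}+\fam{\1_t/\sqrt{e_t}}+\fam{\chi_t/\sqrt{e_t}}\lesssim1,\\
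\fam{\sqrt{e_t}(\hat\psi_t-\psi_t)}\lesssim r,\qquad\fam{(\hat\chi_t-\chi_t)/\sqrt{e_t}}\lesssim r,
\end{gathered}
\end{equation}
where the last bound is for adjusted targets. Multiplying a family by a common indicator preserves these bounds. For any family, $\sum_t(Ex_t)^2\le\fam{x_t}^2$ and $\sum_tEx_t^2\le J\fam{x_t}^2$. Consequently
\[
\Big\|\sum_tx_t(W_1)\tilde x_t(W_2)\Big\|_n\le\sqrt{2n+J}\;\fam{x_t}\,\fam{\tilde x_t}.
\]
So the $\beta$ and $\gamma_3$ coordinates of $\hat\Psi-\Psi$ have norm $O(\sqrt n\,r)$. The same holds for $\gamma_2$, whose error depends on $W_2$ alone and has $L_2$ norm $O(r)$. For individualized and adjusted targets, this gives $\|D\|_n+n|ED|\lesssim n\rho_n$.

For group-level targets, \eqref{eq:w}, \eqref{eq:dr}, \eqref{eq:D} and \eqref{eq:fam} give
\[
|E[D\mid W_1]|\lesssim r_\mu r_e,\qquad
\|E[D\mid W_2]\|^2\lesssim r^2\sum_{t,k}\frac{w_{tk}^2}{e_t}\lesssim r^2\sigma^2,\qquad
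ED^2\lesssim r^2\sum_{t,k}\frac{Eb_{tk}^2}{e_t}\lesssim r^2v^2 .
\]
In all cases, therefore, $\|D\|_n+n|ED|\lesssim rv+nR_n$.

Now let $\mathbf D_{ij}=\nabla F(\vartheta)'(\hat\Psi_{ij}-\Psi(W_i,W_j))$ be the cross-fitted array. Split it into finitely many arrays, one for each ordered pair of folds. For each, condition on its training data and apply Lemma~\ref{lem:pert} and Markov's inequality on the event that its learners satisfy B.5 and B.6. We obtain
\begin{equation}\label{eq:ml}
n|U(\mathbf D)|+\sqrt{V_1(\mathbf D)}+\sqrt{V_2(\mathbf D)}=O_p(rv+nR_n).
\end{equation}

\subsection{Leading Term}
We also write $f$ for the array $f(W_i,W_j)$. The centered symmetrization of $f$ has conditional means $\phi/2$ and second moment $O(\omega^2+1)$. Lemma~\ref{lem:pert} applied to it gives
\begin{equation}\label{eq:crude}
n|U(f)-Ef|+\sqrt{V_1(f)}=O_p(v+1).
\end{equation}
We next show that, if $v\to\infty$,
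\begin{equation}\label{eq:oracle}
\frac{n(U(f)-Ef)}v\dto\mathcal N(0,1),\quad V_1(f)=n\sigma^2+2\omega^2+o_p(v^2),\quad V_2(f)=\omega^2+o_p(v^2).
\end{equation}

Let $\varepsilon^*$ be $\varepsilon\1(|\varepsilon|\le\sqrt v)$ minus its conditional mean given $Z$. Let $f^*=K\varepsilon_2^*+L$, and define $\phi^*$ from $f^*$ as $\phi$ is defined from $f$. By B.1 and \eqref{eq:key}, $f-f^*$ has mean zero and $\|f-f^*\|_n^2\lesssim v^{-m/2}v^2$. By Lemma~\ref{lem:pert}, it suffices to prove \eqref{eq:oracle} for the array $f^*$.

Put $\tilde f=f^*(W_1,W_2)+f^*(W_2,W_1)$ and $\tilde f_0=\tilde f-E\tilde f-\phi^*(W_1)-\phi^*(W_2)$. By \eqref{eq:K},
\[
|\phi^*|\lesssim\sqrt v,\qquad|\tilde f|+|\tilde f_0|\lesssim n\sqrt v,\qquad\sup_wE\big[|\tilde f(w,W)|+|\tilde f_0(w,W)|\big]\lesssim\sqrt v .
\]
The truncation bound gives $nE\phi^{*2}=n\sigma^2+o(v^2)$. The two residuals in $\tilde f$ are conditionally independent and centered, so $E\tilde f^2=2\omega^2+o(v^2)$. The same holds for $E\tilde f_0^2$, which differs from $E\tilde f^2$ by $O(1)$.

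Lemma~\ref{lem:clt} thus applies to $\xi=\phi^*/v$ and $\kappa=\tilde f_0/((n-1)v)$, with $\epsilon_n\asymp v^{-1/2}$. Here $S=n(U(f^*)-Ef)/v$ has variance tending to one, which proves the first claim. Taking $I_j$ to be all indices other than $j$ gives
\[
V_1(f^*)/v^2=\sum_jH_j^2-4S^2/n,\qquad \sum_jEH_j^2=(n\sigma^2+2\omega^2)/v^2+o(1).
\]
Part (a) of the lemma proves the second claim. Finally, $V_2(f^*)$ has mean $\omega^2+o(v^2)$ and variance of order at most
\[
n^{-2}E\tilde f^4+n^{-1}E\big[E[\tilde f^2\mid W_1]^2\big]\lesssim vE\tilde f^2\lesssim v^3 .
\]
This proves the third.

\subsection{Bounding the Remainder}
The coordinatewise bounds above and Lemma~\ref{lem:pert} give $|\hat\vartheta-\vartheta|=O_p(n^{-1/2}+r_\mu r_e)$, with $rr_e$ in place of $r_\mu r_e$ for adjusted targets. This is both $o_p(1)$ and $O_p(\sqrt nR_n)$. Also $|\hat q-q|=O_p(n^{-1/2})$. Because $F$ is linear in $(\beta,\gamma)$, every second-order Taylor term contains a factor $\hat q-q$. With \eqref{eq:ml},
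\begin{equation}\label{eq:exp}
\hat\theta-\theta=\nabla F(\vartheta)'(\hat\vartheta-\vartheta)+O_p(R_n)=U(f)-Ef+O_p(rs_n+R_n).
\end{equation}

\subsection{Variance Estimation}
We have $\hat f-f=\mathbf D+(\nabla F(\hat\vartheta)-\nabla F(\vartheta))'\hat\Psi$. The gradient error is $O_p(\sqrt nR_n)$. By Lemma~\ref{lem:pert}, $\sqrt{V_1}$ and $\sqrt{V_2}$ are $O_p(\sqrt n)$ on each coordinate of $\hat\Psi$. Hence
\begin{equation}\label{eq:vhat}
\sqrt{V_l(\hat f)}=\sqrt{V_l(f)}+O_p(rv+nR_n),\qquad l=1,2.
\end{equation}
The order bounds in the theorem follow from \eqref{eq:crude}, \eqref{eq:exp}, \eqref{eq:vhat} and $n\hat s\le V_1(\hat f)^{1/2}$. If $R_n=o(s_n)$, then $v\to\infty$, and \eqref{eq:oracle}--\eqref{eq:vhat} give \eqref{eq:clt}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:main}}
Under \eqref{eq:prod}, $R_n=o(s_n)+O(n^{-1}+\rho_n)$. This proves the first statement in (i). It also proves (ii), because there $\rho_n=o(n^{-1/2})$ and $\omega^2\lesssim J$. For (iii), pass to a subsequence on which $s_n/(n^{-1}+\rho_n)$ either diverges or is bounded. In the first case \eqref{eq:clt} applies. In the second, $\hat\theta-\theta=o_p(\underline s_n)$. The length bound follows from the theorem.

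It remains to evaluate $\omega^2\asymp\sum_aJ_a\sum_{h,k}\ell_{ahk}^2$, using \eqref{eq:w}. Put $q_a=P(T\in\ta)$ and define vectors over cells by
\[
x_0(h)=\frac1{q_a},\quad x_g(h)=\frac{\1(\mathcal X_h\subset\xg)}{q_{ag}}-\frac1{q_a},\quad z_0(k)=1,\quad z_g(k)=\frac{\1(\mathcal X_k\subset\xg)}{p_g}-1 .
\]
The coefficient arrays of $d_0,\dots,d_3$ are $x_0\otimes z_0$, $x_0\otimes z_g$, $x_g\otimes z_0$ and $x_g\otimes z_g$. They are orthogonal under the weights $q_{ah}p_k\asymp1$ and have norms of order one. This covers the $d_j$ and, aggregate by aggregate, the $\delta_j$.

For $\Delta_1,\Delta_2,\Delta_3$ the arrays are $x_0\otimes(z_g-z_{g'})$, $(x_g-x_{g'})\otimes z_0$ and $x_g\otimes z_g-x_{g'}\otimes z_{g'}$. They are again orthogonal, and the first two have norms of order one. If some cell lies outside both groups, the third has an entry $-1/q_{ag}$. Otherwise it equals $(1-p_g-q_{ag}/q_a)(x_g-x_{g'})\otimes(z_g-z_{g'})$. This proves (i) and the comment on $\Delta_3$. \hfill$\square$

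\section{Proof of Theorem \ref{thm:eff}}

\subsection{Local Perturbations}
Write $P=P_n$ and $\ip{\cdot,\cdot}$ for the inner product under $P$ or $P\otimes P$. Note that $J/n\le1/(n\underline e)\to0$. For $Q\in\mathcal Q_n(M)$ define
\[
\bar u(t,x)^2=E[u^2\mid T=t,X=x],\qquad\bar u(x)^2=E[u^2\mid X=x],\qquad u_t^2=E[u^2\mid T=t].
\]
Then $\sum_te_tu_t^2\le\|u\|^2$. Bayes' rule, $\|u\|_\infty\to0$ and B.4 give
\begin{equation}\label{eq:bayes}
|\mu_t^Q(x)-\mu_t(x)|\lesssim\bar u(t,x),\quad\Big|\frac{e_t^Q(x)}{e_t(x)}-1\Big|\lesssim\bar u(t,x)+\bar u(x),\quad\|\bar u(t,X)\|\lesssim u_t .
\end{equation}
Since $u_t+\|u\|\lesssim(n\underline e)^{-1/2}$, the nuisance functions of $P$ have errors $r\lesssim(n\underline e)^{-1/2}$ under $Q$. This justifies the comment after the theorem.

In passing from $P$ to $Q$, $E[\1_tG_h]$ changes by at most $e_tu_t$, and $E[G_k\mu_t(X)]$ changes by $O(u_t+\|u\|)$. Thus $|\vartheta(Q)-\vartheta|\lesssim\|u\|$, and $w_{tk}$ changes by $O(e_t(u_t+\|u\|))$. Up to a constant,
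\[
\phi=\sum_{t,k}\big\{w_{tk}G_k\psi_t+b_{tk}E[G_k\mu_t(X)]\big\}+\partial_qF(\vartheta)'\Psi_q,
\]
where $\Psi_q$ collects the indicators in the first row of Table~\ref{tab:k}. Change one factor at a time, using \eqref{eq:fam} for the change in $w_{tk}$ and \eqref{eq:bayes} for the change in $\psi_t$. Each term moves by $O(\|u\|)$ in $L_2$. Hence $\sqrt n|\sigma(Q)-\sigma|\lesssim\|u\|_\infty v+\sqrt n\|u\|=o(v)$. Each of the $O(J)$ terms in $\omega^2=\sum_{t,k}Eb_{tk}^2\,Ey_{tk}^2$ changes by $O(\|u\|_\infty)$, so $\omega^2$ changes by $o(v^2)$.

It follows that $s_n(Q)/s_n\to1$ uniformly. Since B.1--B.4 carry over to $Q$, Corollary~\ref{cor:main}(i) gives the attainment statement. We turn to \eqref{eq:lam}.

\subsection{A Least Favorable Mixture}
Put $\tilde b_{tk}=b_{tk}-\1_tw_{tk}/e_t$. For each $t$, diagonalize the symmetric kernel $\sum_k(\tilde b_{tk}\otimes y_{tk}+y_{tk}\otimes\tilde b_{tk})$ on the span of $\{\tilde b_{tk},y_{tk}\}_k$. Summing over $t$ gives $\sum_{j=1}^N\lambda_j\varphi_j\otimes\varphi_j$. The $\varphi_j$ are orthonormal and centered. Each is supported on one treatment, and each treatment carries a bounded number of them, so $N\lesssim J$.

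Those on treatment $t$ satisfy $|\varphi_j|\lesssim e_t^{-1/2}$. Indeed, they lie in the span of the orthogonal functions $\1_tG_h$ and $y_{tk}$, each of which has sup norm $\lesssim e_t^{-1/2}$ times its $L_2$ norm. Since $y_{tk}$ is orthogonal to all functions of $Z$,
\begin{equation}\label{eq:lambda}
|\lambda_j|\lesssim1,\qquad\sum_j\lambda_j=0,\qquad
\frac12\sum_j\lambda_j^2=\omega^2-\sum_{t,k}\frac{w_{tk}^2\|y_{tk}\|^2}{e_t}=\omega^2+o(v^2).
\end{equation}
The last step holds because the subtracted sum is at most $\sigma^2/\underline e\le v^2/(n\underline e)$.

Fix $\bar\eta>0$ and a constant $\bar\tau\ge\bar\eta\sup_{n,j}|\lambda_j|$. For $|\eta|\le\bar\eta$ and independent uniform signs $\zeta_j$, set
\[
\tau_j=\frac{\bar\tau+\eta\lambda_j}{v},\qquad u'=\frac{\eta\phi}v,\qquad u''=\sum_j\zeta_j\sqrt{\frac{\tau_j}n}\,\varphi_j,\qquad dQ_{\eta,\zeta}=(1+u)\,dP,
\]
with $u=u'+u''$. The part $u'$ moves the target to first order, and $u''$ moves it to second order. Constants may now depend on $\bar\eta$. We have
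\begin{equation}\label{eq:u}
\begin{gathered}
\|u\|_\infty\lesssim v^{-1/2},\qquad n\|u'\|^2\lesssim1,\qquad n\|u\|^2\lesssim1+J/v\lesssim v,\\
u_t^2\lesssim\frac{E[\phi^2\mid T=t]}{v^2}+\frac1{nve_t}.
\end{gathered}
\end{equation}
So all $Q_{\eta,\zeta}$ lie in $\mathcal Q_n(M)$ for large $M$ and $n$. We use two more facts. For any fixed function $x$, and any kernel $D$ with bounded operator norm on $L_2(P)$,
\begin{equation}\label{eq:two}
E_\zeta\ip{x,u''}^2\lesssim\frac{\|x\|^2}{nv},\qquad n\big|\ip{D,u\otimes u-u''\otimes u''}\big|\lesssim\sqrt v .
\end{equation}

\subsection{Expansion of the Target}
We show that, for each $\eta$ and in probability over $\zeta$,
\begin{equation}\label{eq:shift}
(\theta(Q_{\eta,\zeta})-\theta(P))/s_n\to\eta .
\end{equation}
Write $Q=Q_{\eta,\zeta}$. By \eqref{eq:u} and \eqref{eq:two}, $|q(Q)-q|=O_p(n^{-1/2})$. The Taylor remainder of $F$ is therefore $O_p(\|u\|/\sqrt n)=O_p(\sqrt v/n)$. Apply \eqref{eq:dr} under $Q$, with the nuisance functions of $P$ as learners. This gives
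\[
\nabla F(\vartheta)'(\vartheta(Q)-\vartheta)=\ip{\phi,u}+\ip{f,u\otimes u}-\sum_{t,k}E_Q[b_{tk}]\,B_{tk},
\]
where $B_{tk}=E_Q[G_k(e_t^Q(X)/e_t(X)-1)(\mu_t^Q(X)-\mu_t(X))]$. We treat the three terms in turn.

First, \eqref{eq:two} gives $n\ip{\phi,u}=\eta n\sigma^2/v+O_p(\sqrt v)$.

Second, $f$ has bounded operator norm by \eqref{eq:K} and Schur's test, so we may replace $u$ by $u''$. Since $\ip{\1_t,u''}=0$, we may also replace $b_{tk}$ by $\tilde b_{tk}$. By \eqref{eq:lambda},
\[
n\ip{K\varepsilon_2,u''\otimes u''}=\tfrac12\sum_j\lambda_j\tau_j=\eta\omega^2/v+o(v).
\]
With $L_{jl}=\ip{L,\varphi_j\otimes\varphi_l}$ we have $\sum_{j,l}L_{jl}^2\lesssim1$. Hence $n\ip{L,u''\otimes u''}=\sum_{j,l}\zeta_j\zeta_l\sqrt{\tau_j\tau_l}L_{jl}$ has second moment $\lesssim(N+1)/v^2\lesssim1$.

Third, \eqref{eq:bayes} gives $|B_{tk}|\lesssim u_t^2+\|u\|^2$. Also $|E_Qb_{tk}|\lesssim|w_{tk}|+e_t\|u\|_\infty$. By \eqref{eq:w} and \eqref{eq:u},
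\begin{align*}
n\|u\|_\infty\sum_te_t(u_t^2+\|u\|^2)&\lesssim\sqrt v,\\
n\|u\|^2\sum_{t,k}|w_{tk}|&\lesssim(1+J/v)\sigma\lesssim1+J/\sqrt n,\\
n\sum_{t,k}|w_{tk}|u_t^2&\lesssim\frac{n\sigma^2}{v^2}+\frac1v\sum_{t,k}\frac{|w_{tk}|}{e_t}\lesssim1+\frac\sigma v\sqrt{\frac J{\underline e}}\lesssim1+\sqrt{\frac J{n\underline e}} .
\end{align*}
All three are $o(v)$, since $\sqrt J\lesssim v$. Collecting terms yields $n(\theta(Q)-\theta(P))=\eta v+o_p(v)$, which is \eqref{eq:shift}.

\subsection{The Limit Experiment}
Pass to a subsequence on which $N/(2v^2)\to b\ge0$. Define
\begin{align*}
S_1&=\frac1v\sum_i\phi(W_i)+\frac1{nv}\sum_{i<l}\sum_j\lambda_j\varphi_j(W_i)\varphi_j(W_l),\\
S_0&=\frac1{nv}\sum_{i<l}\sum_j\varphi_j(W_i)\varphi_j(W_l).
\end{align*}
The pair kernel $\kappa$ of a fixed combination $c_1S_1+c_0S_0$ vanishes across treatments and is $O(1/(nve_t))$ within treatment $t$. Lemma~\ref{lem:clt}(b) and \eqref{eq:lambda} show that, under $P^n$, $(S_1,S_0)\dto(\xi_1,\xi_0)\sim\mathcal N(0,\mathrm{diag}(1,b))$.

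Now take the Hoeffding decomposition under $Q_{\eta,\zeta}$. The linear part gains the term $(n-1)\ip{\kappa(w,\cdot),u}$. Its sup norm is $O(1/v)$, and its $L_2$ norm is $O(\|u\|/v)=o(n^{-1/2})$. The norm of the degenerate part is the distance from $\kappa$ to the additive kernels. This distance changes by a factor $1+o(1)$ because $\|u\|_\infty\to0$. So Lemma~\ref{lem:clt}(b) applies with the same limiting variance along every sequence of signs. By \eqref{eq:lambda} and \eqref{eq:two}, the means satisfy, in probability over $\zeta$,
\[
\frac nv\ip{\phi,u}+\frac{n-1}{2v}\sum_j\lambda_j\ip{\varphi_j,u}^2\to\eta,\qquad
\frac{n-1}{2v}\sum_j\ip{\varphi_j,u}^2\to\bar\tau b .
\]
Under the mixture $\bar Q_\eta=E_\zeta Q_{\eta,\zeta}^n$, the limit of $(S_1,S_0)$ is therefore $(\xi_1+\eta,\xi_0+\bar\tau b)$. Its density relative to the law of $(\xi_1,\xi_0)$ is
\[
\Lambda_\eta(\xi_1,\xi_0)=\exp\big(\eta\xi_1-\eta^2/2+\bar\tau\xi_0-\bar\tau^2b/2\big),\qquad E\Lambda_\eta^2=e^{\eta^2+\bar\tau^2b}.
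\]

We next show that the rest of the sample carries no further information. Let $\mathcal L_\eta=d\bar Q_\eta/dP^n$, and let $\tilde\zeta$ be an independent copy of $\zeta$. Then
\[
E_P\mathcal L_\eta^2=E\big(1+\ip{u_\zeta,u_{\tilde\zeta}}\big)^n
\le e^{\eta^2n\sigma^2/v^2}\,E\exp\Big(\sum_j\tau_j\zeta_j\tilde\zeta_j+n\ip{u',u''_\zeta+u''_{\tilde\zeta}}\Big).
\]
The last term in the exponent is a sum of independent signs with total variance $O(1/v)$. Apply H\"older's inequality with exponent $p>1$ on the first term, use $\cosh y\le e^{y^2/2}$, and let $p\downarrow1$ after $n\to\infty$. By \eqref{eq:lambda}, $\eta^2n\sigma^2/v^2+\frac12\sum_j\tau_j^2\to\eta^2+\bar\tau^2b$. Thus $\limsup_nE_P\mathcal L_\eta^2\le E\Lambda_\eta^2$.

Put $\Lambda_\eta^C=\min\{\Lambda_\eta,C\}$. Expanding the square and using the two weak limits gives
\begin{equation}\label{eq:lr}
\limsup_nE_P\big(\mathcal L_\eta-\Lambda_\eta^C(S_1,S_0)\big)^2\le E(\Lambda_\eta-\Lambda_\eta^C)^2 .
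\end{equation}
The right side tends to zero as $C\to\infty$, uniformly in $|\eta|\le\bar\eta$.

\subsection{Bounding the Coverage Probability}
For any estimator put $\tilde\eta=(\tilde\theta-\theta(P))/s_n$, and fix $x'>x$. Average over $\zeta$ and over $\eta$ uniform on $[-\bar\eta,\bar\eta]$. By \eqref{eq:shift} and dominated convergence, the infimum in \eqref{eq:lam} is at most
\[
\frac1{2\bar\eta}E_P\int_{-\bar\eta}^{\bar\eta}\1(|\tilde\eta-\eta|\le x')\,\mathcal L_\eta\,d\eta+o(1),
\]
uniformly over estimators. Replace $\mathcal L_\eta$ by $\Lambda^C_\eta(S_1,S_0)$. The $L_1$ error is at most $1+C$ for each $\eta$, so \eqref{eq:lr} and Fatou's lemma control its integral. Then maximize over the value of $\tilde\eta$, which yields a bounded continuous function of $(S_1,S_0)$. Let $n\to\infty$ and then $C\to\infty$. The factor involving $\xi_0$ has mean one, so the upper limit is at most
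\[
\frac1{2\bar\eta}\int_{\mathbb R}\sup_y\int_{-\bar\eta}^{\bar\eta}\1(|y-\eta|\le x')\,\Phi'(s-\eta)\,d\eta\,ds\le2\Phi(x')-1+\frac1{2\bar\eta}.
\]
Here we bounded the inner integral by $2\Phi(x')-1$ for $|s|\le\bar\eta$ and by $\Phi(\bar\eta-|s|)$ otherwise. Letting $M\to\infty$, $\bar\eta\to\infty$ and $x'\downarrow x$ proves \eqref{eq:lam}. \hfill$\square$

\section{Supplementary Material for Sections \ref{sec:ex} and \ref{sec:lower}}

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}
Take the cells $\{G=0\}$ and $\{G=1\}$, and write $A=\1(T>0)$. For $d_2$ we have $b_{tk}=\1_t(4G-2)$, $w_{tk}=0$ and $\mu_t\equiv0$. Hence $\sigma=0$ and $\omega^2=4J$. Since $r_e=0$, we have $R_n=1/n$. Theorem~\ref{thm:main} and its proof give $n\hat d_2/(2\sqrt J)\dto\mathcal N(0,1)$ and $V_1(\hat f)=8J(1+o_p(1))$.

The HK estimator multiplies the empirical share differences by the sample means of $\hat\psi_t$. It is therefore our estimator with the diagonal terms restored:
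\[
n\check d_2=(n-1)\hat d_2+\frac1n\sum_iA_i\Big(\frac{G_i}{\hat q_{ag}}-\frac1{\hat q_a}\Big)\big\{2JY_i-(2J-1)r(2G_i-1)\big\}.
\]
The last term is $-(2J-1)r+O_p(J/\sqrt n)$. So $n\check d_2=2\sqrt J(N_n-r\sqrt J)$ with $N_n\dto\mathcal N(0,1)$.

Their estimated influence values are the centered row sums $n^{-1}\sum_j(\hat f_{ij}+\hat f_{ji})$, with $j=i$ included. Because $\max_i|\hat f_{ii}|=O_p(J)$,
\[
n\check s=\tfrac{n-1}n\sqrt{V_1(\hat f)}+O_p(J/\sqrt n)=\sqrt{8J}\,(1+o_p(1)).
\]
Dividing proves the proposition. \hfill$\square$

If instead $J=2$ and $r=0$, the diagonal term is $o_p(1)$ and $\check d_2=(\hat e_{1a}(\xg)-\hat e_{1a})(\hat\mu_1-\hat\mu_2)$. Scaled by $\sqrt n$, the two factors are jointly asymptotically normal with positive variances. They are uncorrelated because $E[Y\mid Z]=0$. Thus $n\hat d_2$ converges to a product of independent centered normal variables.

\subsection{Proof of Theorem \ref{thm:ind}}
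We have
\[
E[e_{ta}(X)\mid X\in\xg]-e_{ta}(\xg)=-\frac{\Cov(\pi_a(X),e_{ta}(X)\mid X\in\xg)}{E[\pi_a(X)\mid X\in\xg]}.
\]
So each of the three components is a weighted sum of covariances between two functions that are both constant at $P_0$. Its value and its pathwise derivative vanish there. Hence $\sigma=0$, and $s_n\lesssim\sqrt J/n$ by \eqref{eq:K}.

Divide $[0,1]$ into $N$ equal bins. Let $\lambda(\tilde X)$ equal an independent uniform sign $\zeta_j$ on the left half of bin $j$ and $-\zeta_j$ on the right half. Consider $dQ_\zeta=\{1+\lambda(\tilde X)k(T,Y)\}\,dP_0$, where $E_{P_0}k=0$ and $|k|\le1/2$. The laws of $X$ and of $(T,G)$ are unchanged. If no two observations share a bin, the likelihood ratio averages to one over $\zeta$. Hence $E_\zeta Q_\zeta^n$ is within $n^2/N$ of $P_0^n$ in total variation.

Let $c_t=(-1)^t$ for $t\ge1$ and $c_0=0$. First take $k=c_T(r_e+r_\mu\varepsilon/2)$. Under $Q_\zeta$ we have $\pi_a=1/2$ and
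\[
e_t(X)=\frac{1+\lambda c_tr_e}{2J},\qquad\mu_t(X)=\frac{c_t}4+\frac{15}{32}\,\frac{\lambda c_tr_\mu}{1+\lambda c_tr_e}.
\]
Thus $Q_\zeta\in\mathcal P$ and $d_4=d_{4'}=\frac{15}{32}r_\mu r_e/(1-r_e^2)$ for every $\zeta$.

Next take $k=\varrho(2A-1+c_T)$ with $\varrho=r_e/2$. The outcome regressions are unchanged, $Q_\zeta\in\mathcal P$, and
\[
e_{ta}(X)=\frac1J\Big(1+\frac{c_t\lambda\varrho}{1+\lambda\varrho}\Big),\qquad
d_5=\frac{\gamma_{3,ag}}{p_g^2}=-\frac{\varrho^2}{4(1-\varrho^2)} .
\]

In each case the target is zero at $P_0$ and takes a common value $\theta^*$ under all $Q_\zeta$. Averaging the coverage condition over $\zeta$ and letting $N\to\infty$ gives $P_0^n(\theta^*\in C_n)\ge1-\alpha$. Also $P_0^n(0\in C_n)\ge1-\alpha$. With probability at least $1-2\alpha$, the interval contains both points, and so has length at least $|\theta^*|$. \hfill$\square$

\end{document}
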